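\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[textwidth=14.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{Small Singular Values Can Defeat Alternating Projections Based on Tangent Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Ng made alternating projections (AP) cheaper by inserting a projection onto a tangent space, and proved that the resulting method (TAP) has the local guarantees of AP. We show that on rank $r$ matrices this equivalence can break down completely when the $r$th singular value is small. For $3\times3$ matrices of rank two, there are hyperplanes at an angle above $6^\circ$ to every tangent space for which AP converges from every input to a constant factor approximation, while TAP converges to zero from an open set of symmetric inputs with arbitrarily small relative distance to the intersection. For every $r\ge2$ and suitable affine subspaces in large dimension, TAP increases the distance to the subspace by an arbitrarily large factor; for $r=1$ and any closed convex set, the factor is at most $49$. For some nonnegative $n\times n$ matrices and ranks of order $n$, AP finds a nonnegative low rank approximation within a factor $1.1$ of the optimum in one iteration, while the limit of TAP misses it by a factor of at least $0.4\sqrt{n/\log_2n}$. Such examples exist for every fixed relaxation parameter in $(0,1]$. On the positive side, a sharp one-step estimate shows that unrelaxed TAP keeps the global guarantee of AP under a uniform angle greater than $\arctan\sqrt2$.
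\end{abstract}

\noindent AMS subject classifications. 65F55, 65K10, 15A23.

\section{Introduction}

Let $\M_1$ be the set of real $n\times n$ matrices of rank at most $r$, and let $\M_2$ be a nonempty closed convex set of such size matrices, for instance an affine subspace or the nonnegative matrices. We write $\pi_1$ and $\pi_2$ for the nearest point projections in the Frobenius norm. Given a matrix $A$, the task is to find a point of $\M=\M_1\cap\M_2$ whose distance to $A$ is comparable to $\dist(A,\M)$.

The alternating projection (AP) method applies $\pi_1$ and $\pi_2$ in turn. Its local convergence on manifolds was proved by Lewis and Malick \cite{LM} for transversal intersections and by Andersson and Carlsson \cite{AC} for nontangential ones. Song and Ng \cite{SN} avoided the large singular value decomposition in $\pi_1$ by first projecting onto the current tangent space. They proved that this method, called TAP, converges linearly to a nearly optimal point when $A$ lies in a sufficiently small ball around a nontangential point \cite[Theorem 3.9]{SN}. In their experiments, and in those of Song, Ng and Jiang \cite{SNJ}, TAP is as accurate as AP. Other results on inexact projections \cite{DL,Bud,CHH,ZC} are also local, and they assume that the inexactly projected set is smooth or super-regular at the base point.

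The curvature of $\M_1$ at a rank $r$ matrix is of order $1/\sigma_r$, where $\sigma_r$ is the $r$th singular value. Local arguments therefore say little when singular values decay quickly or the rank is overestimated. For AP this is a limitation of the argument: Drusvyatskiy, Ioffe and Lewis \cite{DIL} showed that transversality alone gives linear convergence, with no regularity of the sets. One may hope that the same holds for TAP, since time integrators built from the same step have error bounds independent of $\sigma_r$ for nearly tangent vector fields \cite{KV}.

The aim of this paper is to show that the theorem of Song and Ng has no such improvement in general, although it has one for large angles.
\begin{enumerate}[(a)]
\item If the angle between the sets is at least $\theta>0$ everywhere, in the sense of \eqref{angle} below, AP converges from every input to within a factor $C(\theta)$ of the optimal distance. The same holds for unrelaxed TAP if $\theta>\arctan\sqrt2\approx54.7^\circ$ (Theorem \ref{pos}). It fails for $\theta\approx6.3^\circ$, already when $n=3$, $r=2$ and $\M_2$ is a hyperplane: TAP can take an almost feasible input to zero (Theorem \ref{collapse}).
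\item The distance to $\M_2$ never increases under AP. Under TAP it can grow by an arbitrarily large factor if $r\ge2$, for suitable $n$ and affine $\M_2$ (Theorem \ref{growth}). It cannot if $r=1$ (Proposition \ref{rankone}).
\item In nonnegative low rank approximation, the main application in \cite{SN}, the error of TAP can exceed that of AP by a factor of order $\sqrt{n/\log n}$, with a nonnegative input and $r$ of order $n$ (Theorem \ref{nonneg}).
\end{enumerate}
None of this contradicts \cite[Theorem 3.9]{SN}, whose ball may depend on $\sigma_r$.

TAP is Riemannian gradient descent with a fixed step for the convex function $\frac12\dist(\cdot,\M_2)^2$; see \cite{SU,WCCL} for such methods. The closest negative results are those of Levin, Kileel and Boumal \cite{LKB} and of Olikier, Gallivan and Absil \cite{OGA}. There the objective decreases and the tangential gradient tends to zero, but the limit is not stationary because a normal direction has been overlooked. Our example for (c) uses this blindness. The mechanism in (a) and (b) is different: the tangential gradient remains a fixed fraction of the full gradient, and a small singular component oscillates. This oscillation is of the kind known in machine learning as the edge of stability \cite{Cohen,DNL}. In (b) we steer it slowly around a closed loop, so that each turn pushes the objective up. We know of no earlier example of the behavior in (a) or (b).

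Section 2 describes the two methods and proves the positive results. Section 3 contains the constructions for (a) and (b), and Section 4 the one for (c). Section 5 lists what remains open.

\section{The Projection Methods}

\subsection{Preliminaries}

The Frobenius norm is denoted by $\|\cdot\|$, the Euclidean norm of a vector by $|\cdot|$, and a block diagonal sum by $\oplus$. For $X\in\M_1$, let $U,V\in\R^{n\times r}$ have orthonormal columns whose spans contain the column and row spaces of $X$, and put
\[
P_X(N)=UU^TN+NVV^T-UU^TNVV^T .
\]
If $X$ has rank $r$, this is the orthogonal projection onto the tangent space at $X$. If in addition $X$ and $N$ are block diagonal, then $P_X$ acts on each block as the tangent projection for the rank of that block, and it annihilates the blocks where $X$ vanishes. When $U$, $V$ or $\pi_1$ is not unique, any choice is allowed.

Let $N(X)=\pi_2(X)-X$. We say that the sets have \emph{uniform angle} $\theta\in(0,\pi/2]$ if
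\begin{equation}\label{angle}
\|P_X(N(X))\|\ge\sin\theta\,\|N(X)\|
\end{equation}
for all $X\in\M_1$. For a hyperplane with normal $F$, it suffices that $\|P_X(F)\|\ge\sin\theta\,\|F\|$ for all $X\in\M_1$. In that case every intersection point of rank $r$ is transversal, with angle at least $\theta$.

Both methods start from $X_0=\pi_1(A)$. We write $Y_k=\pi_2(X_k)$ and call $d_k=\|Y_k-X_k\|$ the \emph{residual}.

\subsection{The Alternating Projection Method}

AP is the iteration $X_{k+1}=\pi_1(Y_k)$. It always satisfies $d_{k+1}\le\|Y_k-X_{k+1}\|\le d_k$. The next statement is our benchmark. It is in the spirit of \cite{DIL}, and its proof uses the one-sided steps of Schneider and Uschmajew \cite{SU}.

\begin{proposition}\label{ap}
Suppose that the sets have uniform angle $\theta$, and let $\gamma^2=1-\frac12\sin^2\theta$. For every $A$, AP converges to some $X_\infty\in\M$, and
\begin{equation}\label{global}
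\|X_k-X_\infty\|\le\frac{4\gamma^k}{1-\gamma}\dist(A,\M),\qquad
\|A-X_\infty\|\le\frac{5}{1-\gamma}\dist(A,\M).
\end{equation}
\end{proposition}

\begin{proof}
Let $N=N(X_k)$. The matrices $X_k+UU^TN$ and $X_k+NVV^T$ lie in $\M_1$, and one of $\|UU^TN\|^2$ and $\|NVV^T\|^2$ is at least $\frac12\|P_{X_k}(N)\|^2$. Hence
\begin{equation}\label{contract}
d_{k+1}\le\|Y_k-X_{k+1}\|\le\gamma d_k .
\end{equation}
Thus $\|X_{k+1}-X_k\|\le2\gamma^kd_0$, and the sequence converges to a point of $\M$. Finally, $\|A-X_0\|\le\dist(A,\M)$ and $d_0\le2\dist(A,\M)$.
\end{proof}

\subsection{Projections Based on Tangent Spaces}

TAP with relaxation parameter $\eta\in(0,1]$ is the iteration
\begin{equation}\label{tap}
X_{k+1}=\pi_1\big(X_k+\eta P_{X_k}(N(X_k))\big).
\end{equation}
For $\eta=1$ this reads $X_{k+1}=\pi_1(P_{X_k}(Y_k))$. It is Algorithm 1 of \cite{SN} when $\M_2$ is affine, and Algorithm 1 of \cite{SNJ} when $\M_2$ consists of the nonnegative matrices. We first determine the worst outcome of one step.

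\begin{lemma}\label{onestep}
Let $X\in\M_1$, let $N$ be any matrix, and put $X^+=\pi_1(X+P_X(N))$, $a=\|P_X(N)\|$ and $h=\|N-P_X(N)\|$. Then
\[
\|X+N-X^+\|^2\le h^2+\frac{ah}{\sqrt2}+\frac{a^2}{2}\le\frac{3+\sqrt3}{4}\,\|N\|^2 .
\]
The first bound is sharp for all $a$ and $h$, and so is the constant in the second.
\end{lemma}

\begin{proof}
Let $Z=X+P_X(N)$, $R=Z-X^+$ and $H=N-P_X(N)$, so that $X+N-X^+=H+R$. Partition all matrices in orthonormal bases extending $U$ and $V$. Then $Z_{22}=0$, only the $(2,2)$ block of $H$ is nonzero, and
\[
f:=\min\{\|Z_{12}\|,\|Z_{21}\|\}\le a/\sqrt2 .
\]
Deleting $Z_{12}$ or $Z_{21}$ from $Z$ leaves rank at most $r$, so $\|R\|\le f$.

A truncated singular value decomposition satisfies $(X^+)^TR=0$. Taking the trace of the $(2,2)$ block and using $X^+_{22}=-R_{22}$, we get
\[
\|R_{22}\|^2=\langle X^+_{12},R_{12}\rangle\le\tfrac14\|X^+_{12}+R_{12}\|^2=\tfrac14\|Z_{12}\|^2 .
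\]
The identity $X^+R^T=0$ gives the same bound with $Z_{21}$. Hence $\|R_{22}\|\le f/2$, and $\|H+R\|^2\le h^2+hf+f^2$. This is the first bound. Its maximum on the circle $a^2+h^2=1$ is $(3+\sqrt3)/4$.

For sharpness take $r=1$, $X=\diag(\delta,0)$ and $N=\left(\begin{smallmatrix}0&f\\f&-h\end{smallmatrix}\right)$ with $f=a/\sqrt2$. As $\delta\downarrow0$, every entry of $X^+$ tends to $f/2$, and the left side tends to $h^2+hf+f^2$.
\end{proof}

\begin{theorem}\label{pos}
Suppose that the sets have uniform angle $\theta>\arctan\sqrt2$. For every $A$, TAP with $\eta=1$ converges to a point of $\M$ and satisfies \eqref{global} with
$\gamma^2=1-\frac12\sin\theta\,(\sin\theta-\sqrt2\cos\theta)$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{onestep} with $N=N(X_k)$, and write $a=d_k\sin\vartheta$ and $h=d_k\cos\vartheta$, where $\vartheta\ge\theta$. The bound equals $d_k^2\big(1-\frac12\sin\vartheta\,(\sin\vartheta-\sqrt2\cos\vartheta)\big)$, which decreases on $[\theta,\pi/2]$. So \eqref{contract} holds, and the proof of Proposition \ref{ap} applies.
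\end{proof}

By Lemma \ref{onestep} applied to $\eta N(X_k)$, we always have
\begin{equation}\label{relax}
d_{k+1}\le(1-\eta)d_k+\|X_k+\eta N(X_k)-X_{k+1}\|\le1.1\,d_k .
\end{equation}
In rank one these small increases cannot accumulate without bound.

\begin{proposition}\label{rankone}
If $r=1$, then TAP satisfies $d_k\le49d_0$ for all $k$, for every closed convex $\M_2$, every $\eta\in(0,1]$ and every input.
\end{proposition}

\begin{proof}
Let $\sigma_k=\|X_k\|$ and $D=\dist(0,\M_2)$, so that $|d_k-D|\le\sigma_k$. Call $k$ \emph{critical} if $\sigma_k<4d_k$.

If $k$ is not critical, then $d_{k+1}\le d_k$. To see this, assume $d_k>0$ and use the notation of Lemma \ref{onestep} with $N=\eta N(X_k)$. The scalar $Z_{11}$ is at least $3d_k$. Completing $Z$ to rank one in its $(2,2)$ block gives $\|R\|\le a^2/(6d_k)$. Since $a,h\le d_k$, we get $\|H+R\|^2\le h^2+a^2=\eta^2d_k^2$, and the first inequality in \eqref{relax} gives the claim.

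Next, convexity gives $\langle N(X_k),Y_k\rangle\le\langle N(X_k),\pi_2(0)\rangle\le d_kD$. Therefore
\[
\sigma_{k+1}^2\le\|X_k+\eta N(X_k)\|^2\le\sigma_k^2+\eta d_k(2D-d_k).
\]

We may assume that a critical index exists. At the first one the residual is at most $d_0$, so $D\le5d_0$. Suppose that $d_k>10d_0$, and let $i$ be the least index such that $d_i,\dots,d_k$ all exceed $10d_0$. Then $d_i\le11d_0$ by \eqref{relax}, and $\sigma_i\ge\dots\ge\sigma_k$. If none of $i,\dots,k$ is critical, then $d_k\le d_i$. Otherwise let $j$ be the first critical one. Then $d_j\le d_i$, and $d_k\le D+\sigma_j\le D+4d_j\le49d_0$.
\end{proof}

\section{The Instability Analysis}

Both theorems of this section rest on one $2\times2$ computation. Put
\[
u(\phi)=(\cos\phi,\sin\phi)^T,\qquad v(\phi)=(\sin\phi,-\cos\phi)^T,\qquad S(\sigma,\phi)=\sigma u(\phi)u(\phi)^T .
\]
For $S=S(\sigma,\phi)$, the matrix $S-P_S(\diag(\alpha,\beta))$ is given in the basis $u(\phi),v(\phi)$ by
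\begin{equation}\label{Z}
Z=\begin{pmatrix}\sigma-\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\cos2\phi&\frac{\beta-\alpha}2\sin2\phi\\[2pt] \frac{\beta-\alpha}2\sin2\phi&0\end{pmatrix}.
\end{equation}
Suppose that $Z$ has a strictly dominant eigenvalue $\sigma^+>0$, with eigenvector $(\cos\psi,\sin\psi)^T$ and $|\psi|<\pi/2$. The rank one truncation is then $S(\sigma^+,\phi-\psi)$. We define the smooth map
\[
\Phi(\sigma,\phi;\alpha,\beta)=(\sigma^+,\psi-\phi),
\]
which is one step followed by the reflection $\phi\mapsto-\phi$. The reflection fixes diagonal matrices. So repeated steps with matrices $\diag(\alpha_k,\beta_k)$ produce $S(\sigma_k,(-1)^k\phi_k)$, where $(\sigma_k,\phi_k)$ evolves under $\Phi$. Multiplying $\sigma,\alpha,\beta$ by a positive number multiplies $\sigma^+$ by that number and leaves $\psi$ unchanged.

\begin{lemma}\label{osc}
Let $0<\phi<\pi/8$, $c=\cos2\phi$, $s=\sin2\phi$ and $t=s/c$. For $\sigma,\rho>0$ put
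\begin{equation}\label{ab}
\alpha=\sigma(1+\rho t^2-\rho/c),\qquad\beta=\sigma(1+\rho t^2+\rho/c).
\end{equation}
Then $\Phi(\sigma,\phi;\alpha,\beta)=(\rho\sigma,\phi)$, and the discarded eigenvalue is $-\rho\sigma t^2$. If $\rho=1$, the Jacobian of $\Phi$ in the coordinates $(\log\sigma,\phi)$, with $\alpha,\beta$ fixed, is
\[
J=\begin{pmatrix}c^2&2sc\\-sc^3&2c^4-1\end{pmatrix},
\]
and its spectral radius is less than one.
\end{lemma}

\begin{proof}
Substitution in \eqref{Z} gives $Z=\rho\sigma\left(\begin{smallmatrix}1-t^2&t\\t&0\end{smallmatrix}\right)$. Its eigenvalues are $\rho\sigma$ and $-\rho\sigma t^2$, with eigenvectors $(c,s)^T$ and $(-s,c)^T$. Since $t<1$, we have $\psi=2\phi$.

For the Jacobian take $\rho=\sigma=1$. Then $dZ=\left(\begin{smallmatrix}d\sigma-2t\,d\phi&2\,d\phi\\2\,d\phi&0\end{smallmatrix}\right)$, and first order perturbation theory gives
\begin{align*}
d\sigma^+&=(c,s)\,dZ\,(c,s)^T=c^2\,d\sigma+2sc\,d\phi,\\
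d\psi&=(-s,c)\,dZ\,(c,s)^T/(1+t^2)=-sc^3\,d\sigma+2c^4\,d\phi .
\end{align*}
A real $2\times2$ matrix has spectral radius less than one if and only if $|\tr|<1+\det<2$. Here $\det J=2c^4-c^2<1$, while $1+\det J-\tr J=2s^2$ and $1+\det J+\tr J=4c^4$.
\end{proof}

A small singular component can thus be trapped in a stable oscillation. If this keeps the residual from vanishing, the large component is slowly worn away.

\begin{theorem}\label{collapse}
Let $n=3$, $r=2$, $\eta\in(0,1]$ and $\epsilon>0$. There are a hyperplane $\M_2$ through the origin and a symmetric matrix $A$ of rank two with the following properties.
\begin{enumerate}[(i)]
\item The sets have uniform angle $\arcsin(1/\sqrt{82})$. In particular, AP satisfies \eqref{global} for every input, with $\gamma^2=163/164$.
\item Some matrix of rank two in $\M_2$ lies within distance $\epsilon\|A\|$ of $A$.
\item TAP converges to the zero matrix from every symmetric input close enough to $A$.
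\item TAP satisfies $\limsup_k\|X_k\|\le\epsilon\|A\|$ for every input in $\R^{3\times3}$ close enough to $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $u(\phi)=(3,1)^T/\sqrt{10}$, so that $c=4/5$, $s=3/5$ and $t=3/4$. Let $\rho<1$ be close to one. Then \eqref{ab} reads $\alpha=\sigma\hat\alpha$ and $\beta=\sigma\hat\beta$, with $\hat\alpha=1-11\rho/16$ and $\hat\beta=1+29\rho/16$. Define $\sigma>0$ by
\begin{equation}\label{sigma}
\sigma^2=\frac{(1-\rho)(\eta-1+\rho)}{\hat\alpha^2+\hat\beta^2-\eta(9\hat\alpha+\hat\beta)/10}.
\end{equation}
The denominator exceeds $7$ for $\rho$ near one, so $\sigma^2$ is of the order of $1-\rho$. Let
\[
A=1\oplus S(\sigma,\phi),\qquad F=\diag(1-\rho,\alpha,\beta),\qquad\M_2=\{X:\langle F,X\rangle=0\}.
\]

For $X\in\M_1$, the kernel of $P_X$ is spanned by a matrix $xy^T$ with unit vectors $x,y$. Since $|x^TFy|\le\beta$ and $\alpha\ge\beta/9$,
\[
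\frac{\|P_X(F)\|^2}{\|F\|^2}\ge1-\frac{\beta^2}{\alpha^2+\beta^2}\ge\frac1{82}.
\]
This proves (i). The matrix $\diag(1,0,-(1-\rho)/\beta)$ lies in $\M_2$ at distance $O(\sigma)$ from $A$, which proves (ii).

Equation \eqref{sigma} says that $\eta\langle F,A\rangle=\|F\|^2$, that is, $\eta N(A)=-F$. By Lemma \ref{osc}, the matrix $A-P_A(F)$ has eigenvalues $\rho$, $\rho\sigma$ and $-\rho\sigma t^2$, and its rank two truncation is $\rho\,(1\oplus S(\sigma,-\phi))$. The iteration is homogeneous and commutes with conjugation by diagonal sign matrices. Hence
\[
X_k=\rho^k\big(1\oplus S(\sigma,(-1)^k\phi)\big)\longrightarrow0 .
\]
Every truncation on this orbit has a singular value gap, so each $X_k$ is continuous in the input near $A$. Also, as $\M_2$ is a linear subspace, every orbit satisfies $\|X_{k+1}\|\le\|X_k+\eta N(X_k)\|\le\|X_k\|$. This proves (iv).

For (iii), write the symmetric rank two matrices near $A$ with corner entry one as
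\[
X=\begin{pmatrix}1&\xi^T\\\xi&S(\sigma',\phi')+\xi\xi^T\end{pmatrix},\qquad\xi\in\R^2 .
\]
Consider one step, followed by conjugation by $\diag(1,1,-1)$ and division by the corner entry. This smooth map fixes $A$, where the divisor is $\rho<1$. It therefore suffices to show that its Jacobian at $A$ has spectral radius less than one. By the symmetry $\xi\mapsto-\xi$, the Jacobian splits into a block for $(\log\sigma',\phi')$ and a block for $\xi$.

For the first block, write $\eta N(X)=-\lambda F$ with $\lambda=\eta\langle F,X\rangle/\|F\|^2$, and let $\rho\to1$. The gradient of $\lambda$ tends to $\nu(t^2,2t)$, where $\nu=256\eta/2050<1/8$. By homogeneity, the derivative of $\Phi$ with respect to $\lambda$ tends to $(I-J)(1,0)^T=(s^2,sc^3)^T$. So the block tends to $J+\nu(s^2,sc^3)^T(t^2,2t)$. This matrix has trace $0.4592+0.6633\nu$ and determinant $0.1792+0.2583\nu$, so its spectral radius is less than one.

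For the second block we work to first order in $\xi$. Put $v_\pm=v(\pm\phi)$ and $h=(\alpha+9\beta)/10$. The kernel of $X$ is spanned by $(-v_+^T\xi,v_+)$, so the lower left block of $X-P_X(F)$ is $\xi'=(I-hv_+v_+^T)\xi$. The discarded eigenvalue $-\rho\sigma t^2$ has eigenvector $(-v_-^T\xi'/(\rho+\rho\sigma t^2),v_-)$. The block of the Jacobian is therefore
\[
\rho^{-1}\diag(1,-1)\Big(I-\frac{\sigma t^2}{1+\sigma t^2}v_-v_-^T\Big)\big(I-hv_+v_+^T\big).
\]
The vectors $v_\pm$ are linearly independent, $h$ is of the order of $\sigma$, and $\rho=1-O(\sigma^2)$. So the spectral norm is at most $1-c_0\sigma+O(\sigma^2)$ for some $c_0>0$. It is less than one when $\rho$ is close to one.
\end{proof}

We now make the residual grow. The large component will move slowly along a curve and change the numbers $\alpha,\beta$ seen by the small one. Three lemmas are needed. The first is a standard fact about slowly varying systems (compare \cite{Des}).

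\begin{lemma}\label{track}
Let $y^*(\tau)$ and $p(\tau)$ be continuous on a compact interval $I$. Let $\Psi(y,p)$ be $C^1$ near the curve $(y^*,p)$. Suppose that $\Psi(y^*,p)=y^*$ and that $\partial_y\Psi$ has spectral radius less than one along this curve. For every $\delta>0$ there is $\delta'>0$ with the following property. If $\tau_k\in I$ and
\[
|\tau_{k+1}-\tau_k|\le\delta',\quad|p_k-p(\tau_k)|\le\delta',\quad y_0=y^*(\tau_0),\quad y_{k+1}=\Psi(y_k,p_k),
\]
then $|y_k-y^*(\tau_k)|\le\delta$ for as long as these conditions hold.
\end{lemma}

\begin{proof}
By compactness, there is $j$ such that the $j$th powers of all the Jacobians have operator norm at most $1/4$. Choose $\delta_0>0$ so small that, for all $\tau$, $j$ steps of $\Psi(\cdot,p(\tau))$ map the $\delta_0$-ball around $y^*(\tau)$ into the $\delta_0/2$-ball without leaving the $\delta/2$-ball. By uniform continuity, if $\delta'$ is small, then $|y_k-y^*(\tau_k)|\le\delta_0$ implies the same bound at index $k+j$ and the bound $\delta$ in between. Induction finishes the proof.
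\end{proof}

The next lemma is the heart of the construction. For $y=(\sigma,\phi)$, $p\in\R^3$ and $\kappa>0$, put
\[
D(y)=(\sigma\cos^2\phi,\sigma\sin^2\phi,0),\qquad
\Psi(y,p)=\Phi(y;\eta\kappa\lambda_1,\eta\kappa\lambda_2)\ \text{ with }\ \lambda=p+\kappa D(y).
\]

\begin{lemma}\label{loop}
For each $\eta\in(0,1]$ there are $\kappa\in(0,1/4]$, $\omega>0$, and smooth functions $y^*=(\sigma,\phi)$ and $\ell$ on $\R$, with $\ell(\tau)\in(0,\infty)^3$, such that the following hold for $p=\ell-\kappa D(y^*)$.
\begin{enumerate}[(i)]
\item The hypotheses of Lemma \ref{track} hold on every compact interval.
\item $\langle\ell(\tau),p'(\tau)\rangle<0$ for all $\tau$.
\item $\ell(\tau+1)=e^{\omega}\ell(\tau)$ and $\sigma(\tau)\le\kappa\ell_2(\tau)$ for all $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\sigma$ and $\phi\in(0,\pi/8)$ by
\[
\sigma=e^{\omega\tau}\sqrt{2+\cos2\pi\tau},\qquad c=\cos2\phi=\tfrac45+\tfrac1{20}\sin2\pi\tau .
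\]
Take $\alpha=\sigma(1-c)/c^2$ and $\beta=\sigma(1+c)/c^2$, which is \eqref{ab} with $\rho=1$. Set $(\ell_1,\ell_2)=(\alpha,\beta)/(\eta\kappa)$. By Lemma \ref{osc}, $y^*$ is a fixed point of $\Psi(\cdot,p)$. Its Jacobian in the coordinates $(\log\sigma,\phi)$ is $J+O(\kappa^2)$. By homogeneity this Jacobian depends on $\tau$ only through $c\in[3/4,17/20]$. Thus (i) holds for a small $\kappa$ independent of $\omega$, which we fix. Also $\sigma\le\beta\le\kappa\ell_2$.

The first two entries of $D(y^*)$ are $D_1=\sigma(1+c)/2$ and $D_2=\sigma(1-c)/2$. A direct computation gives
\begin{equation}\label{work}
\alpha D_1'+\beta D_2'=(c^{-2}-1)\sigma\sigma'-\sigma^2c^{-1}c'
=\tfrac12\big(\sigma^2(c^{-2}-1)\big)'+\sigma^2(c^{-3}-c^{-1})c' .
\end{equation}
Let $g(\tau)$ be this expression for $\omega=0$. It has period one. Dropping the exact derivatives, we find that its mean is
\[
\bar g=\frac{\pi}{10}\int_0^1(c^{-3}-c^{-1})\cos^22\pi\tau\,d\tau>0 .
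\]
For general $\omega$, the expression \eqref{work} equals $e^{2\omega\tau}(g+O(\omega))$, uniformly in $\tau$.

Let $E$ be a periodic solution of $E'=2(g-\bar g)/\eta$. Choose its additive constant so that $E>e^{-2\omega\tau}(\ell_1^2+\ell_2^2)$; the right side is periodic and independent of $\omega$. Define $\ell_3>0$ by $|\ell|^2=e^{2\omega\tau}E$. Then (iii) holds, and
\[
\langle\ell,p'\rangle=\tfrac12(|\ell|^2)'-\eta^{-1}(\alpha D_1'+\beta D_2')=e^{2\omega\tau}\big(-\bar g/\eta+O(\omega)\big).
\]
This gives (ii) for small $\omega>0$.
\end{proof}

In the example, $|\ell|$ will be the residual. Property (ii) will make the large component move toward larger $\tau$, and by (iii) this increases the residual.

The curve is supplied by Hankel matrices. Let $\mathcal H$ be the affine space of Hankel matrices $(b_{ij})_{0\le i,j\le m}$ with $b_{00}=1$, and let $\mathcal H_0$ be its direction space. Denote the projections onto them by $\pi_{\mathcal H}$ and $P_0$. The rank one matrices $\Gamma(\tau)=(\tau^{i+j})$ form an embedded curve in $\mathcal H$. For a matrix $b$ near this curve we write $b=\Gamma(\tau)+z$, where $\Gamma(\tau)$ is the nearest point of the curve.

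\begin{lemma}\label{hankel}
Fix $m\ge1$, $\eta\in(0,1]$ and a compact interval $I$. There is $\mu<1$ such that the following holds. Let $b=\Gamma(\tau)+z$ have rank one, with $\tau\in I$, and let $z$ and $e$ be small matrices. Then the rank one truncation $b^+=\Gamma(\tau^+)+z^+$ of $b+P_b(\eta(\pi_{\mathcal H}(b)-b)+e)$ satisfies
\begin{align*}
\|z^+\|&\le\mu\|z\|+\|e\|+O(\|z\|^2+\|e\|^2),\\
\tau^+&=\tau+\langle\Gamma'(\tau),e\rangle/\|\Gamma'(\tau)\|^2+O(\|z\|^2+\|e\|^2).
\end{align*}
\end{lemma}\begin{proof}
Let $T$ be the tangent space of the rank one matrices at $\Gamma(\tau)$, with projection $P_T$. Its elements are $xw^T+wy^T$ with $w=(\tau^i)$. Suppose that such a matrix lies in $\mathcal H_0$, with entries $h_{i+j}$. Apply the operator $x\mapsto(x_{i+1}-\tau x_i)$, which annihilates $w$, on both sides. This gives $h_{l+2}-2\tau h_{l+1}+\tau^2h_l=0$. Since $h_0=0$, we conclude that $T\cap\mathcal H_0=\R\,\Gamma'(\tau)$.

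The self-adjoint operator $\Lambda=I-\eta P_T(I-P_0)$ on $T$ has spectrum in $[0,1]$ and fixed space $T\cap\mathcal H_0$. Its norm on the orthogonal complement of $\Gamma'(\tau)$ is therefore at most some $\mu<1$, uniformly on $I$. Since $z=P_Tz+O(\|z\|^2)$, Taylor expansion gives
\[
b^+=\Gamma(\tau)+\Lambda P_Tz+P_Te+O(\|z\|^2+\|e\|^2).
\]
Both claims follow, because $P_Tz$ and $\Lambda P_Tz$ are orthogonal to $\Gamma'(\tau)$.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{growth}
For each $\eta\in(0,1]$ there is $\theta>0$ such that the following holds. For every $r\ge2$ and $K>1$, there are $n$, an affine subspace $\M_2\subset\R^{n\times n}$, an index $k$ and a nonempty open set of inputs $A$ for which TAP satisfies:
\begin{enumerate}[(i)]
\item $d_k>Kd_0>0$;
\item $\dist(A,\M)<2d_0<\|A\|/K$;
\item $X_0,\dots,X_k$ have rank $r$ and satisfy the inequality \eqref{angle}.
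\end{enumerate}
\end{theorem}

\begin{proof}
We take $r=2$. For larger $r$, append a large multiple of $I_{r-2}$ to the input and leave the new entries unconstrained.

\emph{Choice of parameters.} Take the functions of Lemma \ref{loop}, an integer $\bar\tau$ with $e^{\omega\bar\tau}>2K$, and $I=[-1,\bar\tau+1]$. By compactness there are $\delta,a>0$ with the following property. If $\tau\in I$ and $y,\hat p,\hat q$ are within $\delta$ of $y^*(\tau),p(\tau),p'(\tau)$ respectively, then $\Psi(y,\hat p)$ is defined, and $\lambda=\hat p+\kappa D(y)$ satisfies
\begin{equation}\label{margin}
|\lambda_i-\ell_i(\tau)|\le\ell_i(\tau)/10\quad(i=1,2,3),\qquad\langle\lambda,\hat q\rangle\le-a .
\end{equation}
Take $\delta'\le\delta$ from Lemma \ref{track}. Choose a polynomial map $\tilde p$ whose values and derivatives are within $\delta'/2$ of those of $p$ on $I$, and $m\ge1$ with $\deg\tilde p\le2m$. There are $G_i\in\mathcal H_0$ with
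\[
\tilde p_i(\tau)=\tilde p_i(0)+\langle G_i,\Gamma(\tau)\rangle .
\]
The last parameter $L$ will be large. All constants implied by $O(\cdot)$ below are independent of $L$ and of the iteration index.

\emph{The subspace.} Let $n=m+6$, and let $B,S,Q$ be the diagonal blocks of $X$, of sizes $m+1$, $2$ and $3$. Define the affine functions
\begin{align*}
f_i(X)&=\tilde p_i(0)+L^{-1}\langle G_i,B\rangle+\kappa S_{ii}+\sqrt{1-\kappa^2}\,Q_{1i},\qquad i=1,2,\\
f_3(X)&=\tilde p_3(0)+L^{-1}\langle G_3,B\rangle+Q_{13},
\end{align*}
and put
\[
\M_2=\{X:\ B/L\in\mathcal H,\ f(X)=0\},\qquad A=L\Gamma(0)\oplus S(y^*(0))\oplus0 .
\]
The gradients $\nabla f_i$ are orthogonal to the normals of the Hankel constraint, and their Gram matrix is $I+O(L^{-2})$. Hence, with $b=B/L$,
\begin{equation}\label{normal}
N(X)=\big(L(\pi_{\mathcal H}(b)-b)\oplus0\oplus0\big)-\sum_{i=1}^3\lambda_i\nabla f_i,\qquad\lambda=(I+O(L^{-2}))f(X).
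\end{equation}

\emph{The orbit.} We claim that, for large $L$ and up to the first index with $\tau_j\ge\bar\tau$,
\[
X_j=L(\Gamma(\tau_j)+z_j)\oplus S(\sigma_j,(-1)^j\phi_j)\oplus0,
\]
where $\tau_j$ is increasing, $\|z_j\|\le CL^{-2}$ for a suitable constant $C$, and $y_j=(\sigma_j,\phi_j)$ is within $\delta$ of $y^*(\tau_j)$. This holds for $j=0$. Suppose that it holds up to $j$, with $\tau_j<\bar\tau$.

The multiplier in \eqref{normal} is then $\lambda^{(j)}=p^{(j)}+\kappa D(y_j)$, with $p^{(j)}=\tilde p(\tau_j)+O(L^{-2})$. For large $L$ we have $|p^{(j)}-p(\tau_j)|\le\delta'$, so \eqref{margin} applies. In particular, $|\lambda^{(j)}|$ has a bound independent of $C$.

The matrix $X_j+\eta P_{X_j}(N(X_j))$ is block diagonal, and its third block is zero. Its first block has one singular value of order $L$, and the others are $O(L^{-1})$. Its second block is of the form \eqref{Z}, with a strictly dominant eigenvalue bounded away from zero. So the truncation keeps rank one in each of the first two blocks, with a singular value gap. On the second block it gives $y_{j+1}=\Psi(y_j,p^{(j)})$. On the first, it is the step of Lemma \ref{hankel} with $e=-\eta L^{-2}\sum_i\lambda^{(j)}_iG_i$. Thus $\|z_{j+1}\|\le CL^{-2}$ if first $C$ and then $L$ are large, and
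\[
\tau_{j+1}-\tau_j=-\eta L^{-2}\,\frac{\langle\lambda^{(j)},\tilde p'(\tau_j)\rangle}{\|\Gamma'(\tau_j)\|^2}+O(L^{-4}).
\]
By \eqref{margin}, this increment lies between two positive multiples of $L^{-2}$. Lemma \ref{track} now gives $|y_{j+1}-y^*(\tau_{j+1})|\le\delta$, which completes the induction. It also follows that there is a first index $k$ with $\tau_k\ge\bar\tau$.

\emph{The residual.} By \eqref{normal}, $d_j^2=|\lambda^{(j)}|^2+O(L^{-2})$ for $j\le k$. As $L\to\infty$, \eqref{margin} and Lemma \ref{loop}(iii) give
\[
d_0\le1.1\,|\ell(0)|+o(1),\qquad d_k\ge0.9\,e^{\omega\bar\tau}|\ell(0)|-o(1).
\]
This proves (i).

For (ii), solve $f(L\Gamma(0)\oplus0\oplus Q)=0$ with $Q$ supported on its first row. The result lies in $\M$, at distance at most $\sigma(0)+|\tilde p(0)|/\sqrt{1-\kappa^2}$ from $A$. Here $\sigma(0)\le\kappa|\lambda^{(0)}|/0.9$, $|\tilde p(0)|\le|\lambda^{(0)}|+\kappa\sigma(0)+o(1)$ and $\kappa\le1/4$. So the distance is at most $1.4d_0+o(1)$, while $\|A\|\ge L$.

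For (iii), testing the second block of $N(X_j)$ against $S(1,(-1)^j\phi_j)$ gives
\[
\|P_{X_j}(N(X_j))\|\ge\kappa\min\{\lambda^{(j)}_1,\lambda^{(j)}_2\}\ge0.9\,\kappa\,\ell_1(\tau_j).
\]
The function $\ell_1/|\ell|$ is positive and periodic, so (iii) holds strictly with $\sin\theta=\frac\kappa2\min(\ell_1/|\ell|)$.

All inequalities are strict and all truncations have a gap. The conclusions therefore persist in a neighborhood of $A$.
\end{proof}

In other words, for every fixed step size in $(0,1]$, Riemannian gradient descent on rank two matrices, with truncation as the retraction, can multiply a nonnegative convex quadratic objective with $1$-Lipschitz gradient by an arbitrarily large factor.

\section{An Example in Nonnegative Low Rank Matrix Approximation}

In this section $\M_2$ is the set of nonnegative matrices, and $\pi_2$ replaces negative entries by zero. The input is itself nonnegative, as in \cite{SN,SNJ}, and both orbits are computed exactly.

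\begin{theorem}\label{nonneg}
For infinitely many $n$, there are a symmetric nonnegative matrix $A\in\R^{n\times n}\setminus\M$ and a rank $r$ of order $n$ with the following properties.
\begin{enumerate}[(i)]
\item AP stops after one iteration, at a nonnegative matrix $X_1$ of rank $r$ with $\|A-X_1\|\le1.1\dist(A,\M)$.
\item For every $\eta\in(0,1]$, TAP converges to a point $X_\infty\in\M$ with
\[
\|A-X_\infty\|\ge0.4\sqrt{n/\log_2n}\ \dist(A,\M).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Index rows and columns by $x,y\in\{\pm1\}^q$, and let $m=2^q$ and $m'=m-q-1$. The matrices $\Pi_0=(1/m)$, $\Pi_1=(x^Ty/m)$ and $\Pi_2=I-\Pi_0-\Pi_1$ are mutually orthogonal projections of ranks $1$, $q$ and $m'$. Put $H_q(b_0,b_1,b_2)=b_0\Pi_0+b_1\Pi_1+b_2\Pi_2$. Its entries are
\begin{equation}\label{entries}
2^{-q}\big((b_0-b_2)+(b_1-b_2)x^Ty\big)+b_2\delta_{xy},
\end{equation}
and adding $hI$ adds $h$ to each $b_i$.

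Let $q\ge9$ be odd, so that $m'$ is even and $w=(q+1)/m<1/16$. Put $b_0=m(16q-15)$, $b_1=-16m$ and
\[
A=H_q\Big(b_0,b_1,\frac{15}{1-w}\Big)\oplus\big(I_{m'/2}\otimes H_2(24,-16,8)\big),\qquad r=q+1+\frac{3m'}2 .
\]
Here $n=m+2m'$. By \eqref{entries}, all diagonal entries of $A$ vanish. The other entries of the first block are at least $17-16w$, and those of $H_2(24,-16,8)$ are $4$ or $16$. So $A$ is nonnegative. As $15/(1-w)<16$,
\[
X_0=H_q(b_0,b_1,0)\oplus\big(I_{m'/2}\otimes H_2(24,-16,0)\big),
\]
and $\dist(A,\M)^2\ge\|A-X_0\|^2\ge257m'$. The only negative entries of $X_0$ are on the diagonal. They equal $-15$ in the first block and $-2$ in the others. Hence
\[
Y_0=H_q(b_0+15,b_1+15,15)\oplus\big(I_{m'/2}\otimes H_2(26,-14,2)\big).
\]

For AP, the $r$ largest singular values of $Y_0$ are all those of the first block, together with the copies of $26$. So
\[
X_1=H_q(b_0+15,b_1+15,15)\oplus\big(I_{m'/2}\otimes H_2(26,0,0)\big),
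\]
which is nonnegative. Moreover,
\[
\|A-X_1\|^2=225(q+1)+m'\Big(\frac{15w}{1-w}\Big)^2+290m'\le306m' .
\]
Since $306/257<1.21$, this proves (i).

For TAP, put
\[
s_k=\frac{15}{w}\big(1-(1-\eta w)^k\big),\qquad t_k=\frac83\big(1-(1-\tfrac34\eta)^k\big).
\]
We claim that
\[
X_k=H_q(b_0+s_k,b_1+s_k,0)\oplus\big(I_{m'/2}\otimes H_2(24+t_k,-16+t_k,0)\big).
\]
This matrix has rank $r$. Its off-diagonal entries are at least $17-ws_k\ge2$ in the first block, and they are positive within each small block. Its diagonal entries are $-(15-ws_k)$ and $-(2-\frac34t_k)$, respectively. Thus $N(X_k)$ is a multiple of the identity on each block, and $P_{X_k}$ replaces that identity by $\Pi_0+\Pi_1$. The truncation removes nothing, and the claim follows by induction.

The limit lies in $\M$. Since $s_k\to15/w$ and $2m<n<3m$,
\[
\frac{\|A-X_\infty\|}{\dist(A,\M)}\ge\frac{15\sqrt{q+1}/w}{\sqrt{306m}}\ge0.85\sqrt{\frac{m}{q+1}}\ge0.4\sqrt{\frac{n}{\log_2n}} .\qedhere
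\]
\end{proof}

In this example $\|A\|$ is of order $n\log n$. The relative error of AP is therefore $O(n^{-1/2})$, whereas that of TAP is at least a constant times $(\log n)^{-3/2}$. TAP is also slow, since its rate $1-\eta w$ equals $1-O(n^{-1}\log n)$.

\section{Conclusion}

The local equivalence of TAP and AP does not extend to a guarantee independent of the smallest retained singular value. Under a uniform angle, unrelaxed TAP keeps the global guarantee of AP above $\arctan\sqrt2$, but TAP can lose the whole signal at $\arcsin(1/\sqrt{82})$. Over closed convex sets, the growth of its residual is bounded in rank one and unbounded in every higher rank. No fixed relaxation parameter removes these failures.

Several questions remain. We have not determined the critical uniform angle between the two values above. Theorem \ref{growth} has a dimension that depends on $K$ and an angle bound only along the orbit. We do not know whether unbounded growth occurs under a uniform angle, or for nonnegative matrices. Finally, these are worst-case examples in exact arithmetic, and the open sets in Theorems \ref{collapse}(iv) and \ref{growth} may be very small. They do not show that TAP fails on typical data.

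\end{document}
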